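# Sharp trade-offs between the size of weights and the number of surplus hidden units in sigmoidal networks with one input

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast the weights of a one-hidden-layer network with one input and a fixed number of hidden units must grow as its uniform error $\varepsilon$ on an interval tends to zero. For logistic or hyperbolic tangent units, a power of $1/\varepsilon$ suffices for every function that can be approximated arbitrarily well. However, we give functions needing about $k$ units for which the exponent with $j$ surplus units is $2^{\Theta(k/(j+1))}$, provided that $k/(j+1)$ is large. For an elementary analytic sigmoid constructed for this purpose, the power is replaced by a tower of exponentials. Its height is $k-1$ with the minimal number $k\ge4$ of units, and $k/(j+1)+O(1)$ with $j$ surplus units. For a class containing all these sigmoids, height $m$ always suffices with $m$ units.

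**Keywords.** Approximation of functions, one-hidden-layer networks, size of weights, exponential polynomials, iterated exponentials.

## 1 Introduction

A network with a fixed number of hidden units can approximate arbitrarily well some functions that it cannot compute. Girosi and Poggio [1] noticed this for a derivative of the logistic sigmoid, and Gori et al. [2] gave further examples. The price is unbounded growth of the weights.

Kůrková [3] asked how the best approximation error depends on the size of the parameters. She approximated parameter derivatives of a hidden unit using output weights of order $n^s$ and parameter differences of order $1/n$, where $s$ is the order of the derivative. Under a non-recursion hypothesis on the unit, she proved that linear combinations of such derivatives are the only limits of *balanced* sequences. In these sequences the inner parameters converge and the output weights grow polynomially. Unbalanced sequences were left untreated.

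Later, Petersen et al. [4] proved divergence of weights for general architectures. Mahan et al. [5] obtained error inversely proportional to the weights for the derivative of the activation, and proposed describing this relationship in general. Polynomial upper bounds on the weights of hyperbolic tangent networks are known for monomials [6] and exponentials [7]. Bioli et al. [8] described the local form of the limits of such networks, which may contain exponential polynomials. Entropy bounds such as [9] concern classes of functions and growing networks. We know of no published bounds showing how the weights needed for one sigmoidal approximation problem fall as units are added to a minimal network.

In this paper, we determine this dependence for two explicit families of functions of one variable. For the standard sigmoids, the exponent of $1/\varepsilon$ can be exponential in the number of units, and $j$ surplus units divide its logarithm by about $j+1$. For a small perturbation of the sigmoid $\arctan e^u$, no power suffices. With $k$ units and parameters bounded by $B$, the best error for our function has the exact order $1/\log\cdots\log B$, with $k-1$ logarithms. Here $j$ surplus units divide the number of logarithms by about $j+1$.

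Arbitrarily slow rates are possible for activations that make a fixed network universal, as in [10]. For the sigmoids considered here they are not: we prove an upper bound that our example misses by only one exponential.

Chains of squarings or exponentiations are the classical source of bad Łojasiewicz inequalities. Our task is to show that a single hidden layer, whose units do not feed one another, is forced to form such a chain.

Section 2 fixes notation, and section 3 gives upper bounds valid for all limits. Section 4 treats the standard sigmoids and section 5 the perturbed one. Section 6 discusses limitations, and section 7 contains the proofs.

## 2 Complexity and the size of weights

Let $A=[0,1]$, and let $\|\cdot\|$ be the supremum norm on $A$. Denote by $\mathcal F(\psi,m,B)$ the set of functions
$$F(x)=w_0+\sum_{i=1}^m w_i\,\psi(v_ix+b_i)$$
on $A$ with all parameters at most $B$ in absolute value. We write $\mathcal F(\psi,m,*)$ when there is no bound.

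As in [3], the *complexity* $\nu(f,\psi)$ is the least $m$ with $f\in cl\,\mathcal F(\psi,m,*)$. For $m\ge\nu(f,\psi)$ we study
$$W(f,\psi,m,\varepsilon)=\inf\{B:\ \|f-F\|\le\varepsilon\text{ for some }F\in\mathcal F(\psi,m,B)\}.$$
By $\exp_h$ we denote the $h$-th iterate of the exponential, with $\exp_0$ the identity.

Call $\psi$ an *exponential sigmoid* if $\psi'$ is even and
$$\psi'(u)=P(u,e^u)/Q(e^u),$$
where $P,Q$ are real polynomials, $P(u,0)=0$, $Q(0)=1$ and $Q>0$ on $[0,\infty)$. Call it *pure* if $P$ does not depend on its first variable. Every exponential sigmoid is bounded and has, for $u$ near $-\infty$, an expansion
$$\psi(u)=\psi(-\infty)+\sum_{l\ge1}P_l(u)e^{lu}$$
with polynomials $P_l$. The logistic sigmoid $\sigma(u)=1/(1+e^{-u})$, the hyperbolic tangent and $\arctan e^u$ are pure.

## 3 Upper bounds for arbitrary limits

The first theorem requires no assumption on the approximating sequence.

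**Theorem 3.1** *Let $\psi$ be an exponential sigmoid, $m$ a positive integer and $f\in cl\,\mathcal F(\psi,m,*)$. Then there is $q$ such that for all sufficiently small $\varepsilon$*
$$W(f,\psi,m,\varepsilon)\le\exp_m(\varepsilon^{-q}).$$
*If $\psi$ is pure, then $W(f,\psi,m,\varepsilon)\le\varepsilon^{-q}$.*

Bounds by iterated exponentials are familiar in Pfaffian geometry [11], [12]. To obtain this one, we first discard units with unbounded input weights and then replace the uniform norm by finitely many Taylor coefficients.

## 4 Logistic and hyperbolic tangent perceptrons

For pure sigmoids the remaining question is the size of the exponent. Let
$$g_k(x)=\sum_{s=0}^{k-1}\Big((\alpha_s+\alpha'_sx)e^{2^sx}+\beta_se^{3\cdot2^sx}\Big),$$
where the $3k$ coefficients are positive and algebraically independent over $\mathbb Q$. By the Lindemann–Weierstrass theorem, one may take $e^{\sqrt p}$ for the first $3k$ primes $p$.

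**Theorem 4.1** *There are absolute constants $\kappa,h_0>0$ with the following property. Let $\psi$ be the logistic sigmoid or the hyperbolic tangent, let $k\ge1$ and $j\ge0$ be integers, and put $h=\lceil k/(j+1)\rceil$. Then $k\le\nu(g_k,\psi)\le k+2$. For all sufficiently small $\varepsilon$,*
$$W(g_k,\psi,k+2+j,\varepsilon)\le\varepsilon^{-2^{h+2}},$$
*and, if $h\ge h_0$,*
$$W(g_k,\psi,k+2+j,\varepsilon)\ge\varepsilon^{-2^{\kappa h}}.$$

A logistic unit with a very negative bias computes
$$ae^{vx}-ate^{2vx}+at^2e^{3vx}-\dots$$
with $t$ small. If its third term matches a term of $g_k$, its second coefficient has order $\sqrt a$. This must be cancelled by the first term of another unit, for which the same reasoning applies. Each surplus unit can cut the resulting chain once.

## 5 Towers of exponentials

For $0<\eta\le1$ let
$$\psi_\eta(u)=\arctan e^u+\eta\,\frac{u}{2\cosh2u}.$$
This is an analytic exponential sigmoid with limits $0$ and $\pi/2$. It is strictly increasing, because
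$$2\cosh(2u)\,\psi_\eta'(u)\ge\cosh u+\eta(1-2|u|)>0.$$
For $k\ge4$ let
$$f_k(x)=xe^x+x^2\sum_{s=1}^{k-2}e^{2^sx}-e^{2^{k-1}x}.$$

**Theorem 5.1** *Let $k\ge4$ and $0<\eta\le1$. Then $\nu(f_k,\psi_\eta)=k$, and there are $C_1,C_2>0$ such that for all sufficiently small $\varepsilon$*
$$\exp_{k-1}(C_1/\varepsilon)\le W(f_k,\psi_\eta,k,\varepsilon)\le\exp_{k-1}(C_2/\varepsilon).$$

Thus $\exp_m$ in Theorem 3.1 cannot be replaced by $\exp_{m-2}$ for any $m\ge4$. At $\eta=0$ the sigmoid is pure, so the towers are created by an arbitrarily small perturbation.

**Theorem 5.2** *Let $k\ge4$ and $j\ge0$ be integers, $0<\eta\le1$ and $h=\lceil k/(j+1)\rceil$. There is $C$ such that for all sufficiently small $\varepsilon$*
$$W(f_k,\psi_\eta,k+j,\varepsilon)\le\exp_h(C/\varepsilon),$$
*and, if $h\ge4$,*
$$W(f_k,\psi_\eta,k+j,\varepsilon)\ge\exp_{h-3}(\varepsilon^{-1/3}).$$

The chain is now built from the identity
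$$2c(x-c)e^{\omega x}+2c^2e^{(\omega-1/c)x}=x^2e^{\omega x}+O(1/c).\tag{5.1}$$
The first summand is the second term in the expansion of a unit whose output weight is exponential in $c$. The other summand is the first term of the next unit, whose bias is therefore of order $\log c$.

## 6 Discussion

All our lower bounds hold for the output weights alone. By restriction to a coordinate axis, the results of sections 4 and 5 also hold on $[0,1]^d$ for the same functions of the first variable. These functions grow exponentially on the real line, so they are not among the parameter derivatives described in [3].

The results are asymptotic. The thresholds on $\varepsilon$ depend on the function, the activation and the number of units, and we do not estimate them. The sigmoid $\psi_\eta$ was designed for the proof. We do not know whether such towers occur for a commonly used activation such as $u\sigma(u)$.

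## 7 Proofs

For sequences of networks we suppress the index, pass to subsequences freely, and allow implied constants to depend on the sequence. To prove a lower bound on $W$, it suffices to find it along a subsequence of every sequence of networks with errors at most $\varepsilon\to0$. We write $u_i=v_ix+b_i$, and $\|\cdot\|_I$ for the $L^1$ norm on a nondegenerate compact interval $I$.

An *exponential polynomial* with real *frequencies* $\omega_1,\dots,\omega_N$, possibly repeated, is a solution of $\prod_l(D-\omega_l)E=0$. We use two standard facts.

- By Rolle's theorem, a nonzero $E$ has fewer than $N$ real zeros.
- For fixed $N$ and bounded frequencies, the norms $\|E\|$, $\|E\|_I$ and $\max_{l<N}|E^{(l)}(0)|$ are uniformly equivalent. A bounded sequence has a subsequence converging with all derivatives, locally uniformly on $\mathbb R$, to an exponential polynomial with the limiting frequencies.

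The second fact follows from continuous dependence for linear differential equations. We call it *compactness*.

**Lemma 7.1** *Fix $N$.*

*(i) Let $E=\sum_\mu E_\mu$ be a sequence of sums over a fixed finite set of reals $\mu$, where $E_\mu$ has at most $N$ frequencies, all tending to $\mu$. Then $\|E_\mu\|=O(\|E\|)$. If $\mu\ne0$, then also $\|E_\mu\|=O(\|E_\mu'\|)$.*

*(ii) Let $I_1,I_2,I_3$ be the consecutive thirds of $I$. If $E$ has $N$ frequencies, all at least $\omega\ge1$, then $\|E\|_{I_1\cup I_2}\le C(N,I)\,\omega^{-1}\|E\|_{I_3}$.*

**Proof.** (i) Otherwise, normalization and compactness give either a nontrivial relation $\sum p_\mu e^{\mu x}=0$ with polynomials $p_\mu$, or a nonzero constant of the form $p\,e^{\mu x}$ with $\mu\neq0$.

(ii) Let $\chi$ be smooth, equal to $1$ left of $I_3$ and to $0$ right of $I_3$. On functions vanishing for large $x$, the operator $1-D/\omega_l$ has the inverse
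$$R_lg(x)=\omega_l\int_0^\infty e^{-\omega_ly}g(x+y)\,dy,$$
which is a contraction of $L^1(\mathbb R)$. We have
$$\chi\,(1-D/\omega_l)g=(1-D/\omega_l)(\chi g)+\chi'g/\omega_l.$$
Iterate this in $\chi\prod_l(1-D/\omega_l)E=0$ and apply $\prod_lR_l$. The result is
$$\chi E=-\sum_{\emptyset\ne J\subseteq\{1,\dots,N\}}\Big(\prod_{l\in J}\omega_l^{-1}R_l\Big)\big(\chi^{(|J|)}E\big).$$
Each $\chi^{(|J|)}$ is supported in $I_3$. $\square$

We next sort the units by their limiting parameters; a similar sorting is used for the hyperbolic tangent in [8]. Assume that $v_i\to\lambda_i$, and that $b_i$ and, when $\lambda_i\ne0$, the *centres* $c_i=-b_i/v_i$ converge, with infinite limits allowed. Since $\psi'$ is even, reversing the signs of $w_i,v_i,b_i$ changes a unit by a constant. Using this, we arrange that each unit is of one of the following types:

- *flat*: $\lambda_i=0$ and $b_i\le0$;
- *regular*: $0<\lambda_i<\infty$ and $b_i$ is bounded;
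- *tail*: $0<|\lambda_i|<\infty$ and $b_i\to-\infty$;
- *steep*: $|\lambda_i|=\infty$.

Call $I\subseteq A$ *admissible* if it contains no limiting centre of a steep unit. Given such an $I$, orient the steep units so that $u_i\le0$ on $I$. Dividing the tail and the steep units by the sign of $\lambda_i$ gives six groups.

**Lemma 7.2** *Let $\psi$ be an exponential sigmoid, $I$ admissible, and $g$ a fixed exponential polynomial with positive frequencies, possibly zero. For each group $\Gamma$ let $G_\Gamma$ be the derivative of the sum of its units, with $g$ subtracted for the positive tail group. Then $\|G_\Gamma\|_I=O(\|F'-g\|_I)$.*

**Proof.** Put $H_\Gamma=\prod_{i\in\Gamma}Q(e^{u_i})$. On $I$ it lies between two positive constants. The product $H_\Gamma G_\Gamma$ is an exponential polynomial with boundedly many frequencies. These are nonempty sums of slopes $v_i$ from $\Gamma$, with bounded repetition, and, in the group containing $g$, frequencies of $g$ plus possibly empty such sums.

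Suppose the claim fails, and normalize so that $\max_\Gamma\|G_\Gamma\|_I=1$ and $\|\sum_\Gamma G_\Gamma\|_I\to0$. By compactness the four non-steep $G_\Gamma$ converge locally uniformly to analytic functions on $\mathbb R$.

The flat limit is a polynomial. The two tail limits are exponential polynomials, with positive and with negative frequencies respectively. The regular limit tends to $0$ at $-\infty$, because its numerator has positive frequencies and its denominator tends to $1$. As $\psi'$ is even, the same argument applies after $x\mapsto-x$, so it also tends to $0$ at $+\infty$.

By Lemma 7.1(ii) and its reflection, the positive steep group tends to zero in $L^1(I_1\cup I_2)$, and the negative one in $L^1(I_2\cup I_3)$. So the four limits sum to zero on $I_2$, and hence on $\mathbb R$.

An exponential polynomial tending to zero at both ends vanishes. Therefore the regular limit is zero, and then so are the other three. It follows that the positive steep group tends to zero on $I_3$ as well, and the negative one on $I_1$. This contradicts the normalization. $\square$

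**Lemma 7.3** *Let $\psi$ be an exponential sigmoid and $f=\sum_{\mu>0}p_\mu(x)e^{\mu x}$ an exponential polynomial. Let $\|F-f\|\le\varepsilon\to0$ along a sequence of networks with $m$ units. Then for every $\mu>0$*
$$\sum_{i,l:\ l\lambda_i=\mu}w_iP_l(u_i)e^{lu_i}=p_\mu(x)e^{\mu x}+O(\varepsilon),\tag{7.1}$$
*where $i$ runs over the positive tail units. The estimate holds uniformly on $A$ and for each derivative at $0$.*

**Proof.** Multiplication by $\prod_iQ(e^{u_i})$ shows that $F'-f'$ vanishes identically or has boundedly many zeros. Hence $\|F'-f'\|_A=O(\varepsilon)$.

Let $G,H$ belong to the positive tail group, with $g=f'$. Lemma 7.2 and compactness give $\|HG\|=O(\varepsilon)$. By Lemma 7.1(i), the part of $HG$ with any given limiting frequency is $O(\varepsilon)$.

Expand $1/H$ as a power series in the $e^{u_i}$; each of its terms is bounded on $A$. In $G=(HG)(1/H)$, collect the terms with limiting frequency $\mu$. There are finitely many, because all $\lambda_i$ are positive. This shows that the derivative of the difference of the two sides of (7.1) is $O(\varepsilon)$. Lemma 7.1(i) and compactness finish the proof. $\square$

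The next lemma combines a desingularization argument of Wilkie [13] with an argument of Rosenlicht [14]. We use o-minimality of the real exponential field [13] and two standard consequences [15]. Definable families of nonempty sets have definable selections. Germs at $+\infty$ of definable functions form an ordered field closed under differentiation.

**Lemma 7.4** *Suppose that a system of real polynomial equations in $X,\theta_1,\dots,\theta_N,e^{\theta_1},\dots,e^{\theta_r}$ has a real solution $\theta$ for all large $X$. Then for some $q$ and all large $X$ it has a solution with $\max_i|\theta_i|\le\exp_r(X^q)$.*

**Proof.** Consider the Noetherian ring $\mathbb R[X,\theta,e^{\theta_1},\dots,e^{\theta_r}]$. Choose a definable solution $\theta(X)$ for which the ideal $\mathfrak p$ of elements vanishing on it for large $X$ is maximal among such ideals. Let $\Delta\notin\mathfrak p$ be a Jacobian minor of largest size $\rho$, formed from elements $h_1,\dots,h_\rho$ of $\mathfrak p$ and $\rho$ of the variables $\theta_i$.

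Suppose $\rho<N$, and let $\theta_a$ be a further variable. Let $\xi(h)$ be the Jacobian determinant of $h_1,\dots,h_\rho,h$ in these $\rho+1$ variables. Then $\xi$ is a vector field with $\xi(\theta_a)=\pm\Delta$ and $\xi(\mathfrak p)\subseteq\mathfrak p$. Since $\mathfrak p$ is finitely generated, the flow of $\xi$ preserves its zero set for each $X$.

For $z\in\mathbb R^N$, select definably a point of this zero set nearest to $z$. There $\xi(|\theta-z|^2)=0$. By maximality, the selected solution also has the ideal $\mathfrak p$, so $\xi(|\theta-z|^2)\in\mathfrak p$. Subtracting the cases $z=0$ and $z=e_a$ gives $\Delta\in\mathfrak p$, a contradiction.

Thus $\rho=N$. Consequently the field of germs $\mathcal K=\mathbb R(X,\theta,e^{\theta_1},\dots,e^{\theta_r})$ has transcendence degree at most $r$ over $\mathbb R(X)$. By implicit differentiation it is closed under $d/dX$.

Call $y\in\mathcal K$ *$n$-large* if $y>\exp_n(X^q)$ eventually, for every $q$. If $y$ is $n$-large with $n\ge1$, then $y'/y$ is $(n-1)$-large, as otherwise integration would bound $\log y$. Also $y'/y\le(\log y)^2$, since $1/\log y$ is bounded.

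An $r$-large element would therefore give $y_0,\dots,y_r,y_{r+1}=X$ in $\mathcal K$, all tending to infinity, each exceeding every power of the next. Such germs are algebraically independent over $\mathbb R$, which is impossible. So no $|\theta_i|$ is $r$-large. $\square$

**Proof of Theorem 3.1**

Let $F\to f$ uniformly. Counting zeros as above shows that $\|F'\|_A$ is bounded. Let $U$ be the sum of the non-steep units, with a constant added so that $U(0)=f(0)$. By Lemma 7.2 with $g=0$ and compactness, $U$ converges with all derivatives.

By Lemmas 7.2 and 7.1(ii), $\|F'-U'\|_{I_2}\to0$ for every admissible $I$. So the continuous function $f-\lim U$ is locally constant outside a finite set, and hence zero. Thus $f$ is a limit, with all derivatives, of networks $U$ with $|v_i|\le V$ for some $V$. We may orient their units so that $b_i\le0$.

Let $F$ now be any network with $m$ units, $|v_i|\le V$ and $b_i\le0$. Multiply $F'-U'$ by the product of all $Q(e^{u_i})$ from both networks. This factor has bounded derivatives and is bounded below on $A$. Equivalence of norms, followed by $U\to f$, gives
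$$\|F'-f'\|\le C\max_{1\le l\le N}|F^{(l)}(0)-f^{(l)}(0)|,$$
with $C,N$ independent of $F$.

Consider the conditions $|v_i|\le V$, $b_i\le0$ and $X|F^{(l)}(0)-f^{(l)}(0)|\le1$ for $1\le l\le N$. They are solvable for every $X>0$. Clearing denominators and adding squared slack variables turns them into polynomial equations with the $m$ exponentials $e^{b_i}$. Apply Lemma 7.4 with $X=C/\varepsilon$, and choose $w_0$ so that $F(0)=f(0)$. Increasing $q$ absorbs the constants.

If $\psi$ is pure, $b_i$ enters the derivatives only through $e^{b_i}$. Substitute $e^{b_i}=1/(1+z_i^2)$ and use Lemma 7.4 with $r=0$. $\square$

The next three lemmas prepare the proof of Theorem 4.1.

**Lemma 7.5** *Let $t_1,\dots,t_r$ be distinct, positive and tending to zero, and let $l_1<\dots<l_r<l$ be fixed positive integers. Then, uniformly in real $y_1,\dots,y_r$,*
$$\sum_iy_it_i^{\,l}=o\Big(\max_a\Big|\sum_iy_it_i^{\,l_a}\Big|\Big).$$

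**Proof.** By Cramer's rule, $t_i^{\,l}=\sum_a\gamma_at_i^{\,l_a}$ for all $i$. Each $\gamma_a$ is, up to sign, a quotient $s_\pi(t)/s_{\pi'}(t)$ of Schur polynomials, where $\pi_i\ge\pi'_i$ for all $i$ and $\pi\ne\pi'$. The polynomial $s_\pi$ has nonnegative coefficients, and for $t_1>\dots>t_r>0$ its largest monomial is $t^\pi$ [16]. Hence $\gamma_a\to0$. $\square$

Consider logistic networks with $m$ units and $\|F-g_k\|\le\varepsilon\to0$. From now on only positive tail units are counted. Perturbing the biases, at the cost of doubling the error, we may assume that the numbers $t_i=e^{b_i}\to0$ are distinct. Let $r_\lambda$ be the number of units with $\lambda_i=\lambda$, and put
$$S_\lambda(l)=\sum_{\lambda_i=\lambda}w_it_i^{\,l}.$$
Multiply (7.1) by $e^{-\mu x}$ and take the value and the derivative at $0$:
$$\sum_{l\lambda=\mu}(-1)^{l-1}S_\lambda(l)=p_\mu(0)+O(\varepsilon),\tag{7.2}$$
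$$\sum_{l\lambda_i=\mu}(-1)^{l-1}l\,t_i^{\,l}\,w_i(v_i-\lambda_i)=p'_\mu(0)+O(\varepsilon).\tag{7.3}$$
A *mark* is a number $l\lambda$, with $1\le l\le r_\lambda$, that is not an integer power of two. Let $M$ be the set of marks.

**Lemma 7.6** *We have $|M|\le3(m-k)$. In particular, $m\ge k$.*

**Proof.** Let $\Omega$ consist of the frequencies of $g_k$ and all $l\lambda$ with $l\le r_\lambda$. To unit $i$ assign the vector in $\mathbb R^\Omega$ with entries $(-1)^{l-1}l\,t_i^{\,l}$ at the points $l\lambda_i$ and zero elsewhere. Along a subsequence, the span of these vectors has a constant dimension at most $m$ and converges to a subspace $Z$.

By (7.3), $z=(p'_\mu(0))_\mu$ belongs to $Z$. So does the coordinate vector at $l_0\lambda$ whenever $l_0\le r_\lambda$. To see this, choose $y_i$ so that $\sum_{\lambda_i=\lambda}y_it_i^{\,l}$ equals $1$ for $l=l_0$ and $0$ for the other $l\le r_\lambda$. The remaining entries tend to zero by Lemma 7.5.

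Choose $\Omega_0\subseteq\Omega$ such that $Z$ projects isomorphically onto $\mathbb R^{\Omega_0}$. Then $M\subseteq\Omega_0$, and $z=L(z|_{\Omega_0})$ for a matrix $L$. Along a subsequence, the entries of $L$ are limits of fixed rational functions of the $t_i$ over $\mathbb Q$. By (7.2), the $\alpha_s,\beta_s$ are limits of integer polynomials in the $w_i,t_i$.

Any $2m+1$ rational functions of $2m$ variables satisfy a polynomial relation over $\mathbb Q$, and it passes to the limit. So the $\alpha_s$, the $\beta_s$ and the entries of $L$ generate a field of transcendence degree at most $2m$. Since $z$ vanishes on $M$, adjoining at most $m-|M|$ of its entries gives all the $\alpha'_s$. Hence $3k\le3m-|M|$. $\square$

By a diagonal argument, assume that each $|S_\lambda(l)|/\varepsilon$ has a limit in $[0,\infty]$. Call $(\lambda,l)$ *significant* if this limit is infinite. Lemma 7.5 and (7.2) give two rules.

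- **(A)** If $(\lambda,l)$ is significant, fewer than $r_\lambda$ pairs $(\lambda,l')$ with $l'<l$ are insignificant.
- **(B)** If $(\lambda,l)$ is significant and $l\lambda$ is not a frequency of $g_k$, there is another significant pair $(\lambda',l')$ with $l'\lambda'=l\lambda$. We call it a *partner*.

By the prime number theorem, fix $K_0\ge3$ such that $(K/\sqrt2,K]$ contains more than $6\log_2K+8$ primes whenever $K\ge K_0$. Call an integer $s$ *quiet* if, for every $K\ge K_0$, the interval $[K^{-3}2^s,K^32^s]$ contains fewer than $\log K/\log K_0$ marks.

**Lemma 7.7** *The number of integers that are not quiet is at most an absolute constant times $|M|$. If $s$ is quiet, every significant pair satisfies*
$$l\le K_0\,d(\lambda)^{1/2},\qquad\text{where }d(\lambda)=\max(\lambda/2^s,\,2^s/\lambda).$$

**Proof.** On the scale $\log_2$, each non-quiet integer is the centre of an interval of length at least $1$ and at most $6\log_2K_0$ times the number of marks in it. Any finite family of such intervals has a disjoint subfamily whose threefold enlargements cover it. This proves the first claim.

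Next, there are only finitely many significant pairs. Otherwise take the least $\lambda$ having infinitely many. By (A) and (B), for every large prime $p$ the pair $(\lambda,p)$ has a partner with $\lambda'>\lambda$. Then $\lambda'/\lambda=p/l'$ in lowest terms, so different primes give different $\lambda'$. This is impossible.

Let $(\lambda,K)$ maximize $l\,d(\lambda)^{-1/2}$ among the significant pairs, and suppose the maximum exceeds $K_0$. Then $K>K_0$ and $d(\lambda)<K^2$. So $J=[\lambda/2,K\lambda]$ lies in $[K^{-3}2^s,K^32^s]$.

The interval $J$ contains fewer than $\log_2K$ marks and at most $\log_2K+2$ powers of two. Hence both $\min(r_\lambda,K)$ and the number of limiting slopes in $J$ are at most $2\log_2K+2$. Also, $J$ contains at most $2\log_2K+4$ frequencies of $g_k$.

By (A) and (B), for all but $4\log_2K+6$ primes $p\in(K/\sqrt2,K]$, the pair $(\lambda,p)$ has a partner $(\lambda',l')$, where $l'\ne p$. If $l'>p$, maximality gives $l'\le K(l'/p)^{1/2}$, and so $l'<2p$. In every case $\lambda'\in J$ and $\lambda'/\lambda=p/l'$ in lowest terms. These slopes $\lambda'$ are distinct. So there are at most $6\log_2K+8$ primes in $(K/\sqrt2,K]$, a contradiction. $\square$

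**Proof of Theorem 4.1**

Since $\tanh u=2\sigma(2u)-1$, it suffices to treat $\sigma$. The estimates below leave room for constant factors.

*Upper bound.* Split $\{0,\dots,k-1\}$ into at most $j+1$ blocks, each of at most $h$ consecutive integers. Let $Y$ be large, $d_0=0$ and $\omega_0=1$. Set $a_s=Y$ at the start of each block and $a_s=d_s+\alpha_s$ elsewhere, with
$$t_s=(\beta_s/a_s)^{1/2},\quad v_s=\omega_s+\alpha'_s/a_s,\quad d_{s+1}=a_st_s,\quad\omega_{s+1}=2v_s.$$
The unit $(a_s/t_s)\,\sigma(v_sx+\log t_s)$ equals
$$(a_s+\alpha'_sx)e^{\omega_sx}-d_{s+1}e^{\omega_{s+1}x}+\beta_se^{3v_sx}+O(t_s).$$
Inside a block $a_{s+1}\asymp a_s^{1/2}$. So all $t_s$ and all $v_s-2^s$ are $O(Y^{-2^{-h}})$.

Up to this error, the sum of the $k$ units differs from $g_k$ by at most $j+2$ terms $de^{\omega x}$ with $d=O(Y)$. There is one at the start of each block and one with frequency $\omega_k$. Cancel each by the unit $-dY^2\sigma(\omega x-2\log Y)$, with error $O(1/Y)$. All parameters are $O(Y^3)$, so $W=O(\varepsilon^{-3\cdot2^h})$. The case $j=0$ and Lemma 7.6 give the bounds on $\nu$.

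*Lower bound.* Let $m=k+2+j$, and write $r_s,S_s$ for $r_{2^s},S_{2^s}$. If $s$ is quiet, there is no mark in $[K_0^{-3}2^s,K_0^32^s]$. Together with Lemma 7.7 this gives:

1. $r_s\le2$;
2. a significant pair $(2^s,l)$ has $l\le K_0$;
3. if $(\lambda,l)$ is significant and $2^s\le l\lambda\le K_02^s$, then $\lambda\ge K_0^{-2}2^s$ and $\lambda$ is a power of two.

Suppose $s$ is quiet and $(2^s,l)$ is significant, with $l=5$ or $l\ge7$. By (A), $(2^s,n)$ is significant for some odd $n$ with $\max(5,l-3)\le n\le l$. Its partner is $(2^{s-i},2^in)$ with $2\le2^i\le K_0^2$. Moreover $2^in\ge10$ and $2^in>l$.

By property 2, this step can be repeated at most $K_0$ times among quiet integers. Hence there is an absolute constant $R$ such that, whenever all integers in $[s-R,s]$ are quiet, a significant pair $(2^s,l)$ has $l\in\{1,2,3,4,6\}$.

Call $s\in\{0,\dots,k-1\}$ *clean* if all integers in $[s-R-2\log_2K_0,\,s]$ are quiet. For clean $s$, property 3 and (7.2) yield
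$$\begin{aligned}S_s(1)-S_{s-1}(2)-S_{s-2}(4)&=\alpha_s+O(\varepsilon),\\ S_s(3)-S_{s-1}(6)&=\beta_s+O(\varepsilon),\\ S_s(5)&=O(\varepsilon).\end{aligned}\tag{7.4}$$
In the following count the constants are absolute. By Lemmas 7.6 and 7.7, only $O(j+1)$ indices are not clean.

If $s$ is clean and $r_s\le1$, then $S_s(6)\to0$. If $s$ is clean and $S_{s-1}(6)\to0$, then $S_s(3)\to\beta_s$. In that case $r_s\ge1$, and $S_s(6)\to0$ by Lemma 7.5. So every interval of clean indices contains at most one $s$ with $r_s=0$.

Thus $r_s=0$ for only $O(j+1)$ indices in $\{0,\dots,k-1\}$. Since $\sum_sr_s\le k+2+j$, also $r_s\ge2$ for only $O(j+1)$ indices. Consequently there are $\ell\ge\kappa'k/(j+1)-1$ consecutive clean indices with $r_s=1$, where $\kappa'>0$ is absolute.

Label their units $1,\dots,\ell$. For $i\ge2$, (7.4) shows that $w_it_i^3$ has a positive limit and that $t_i^2=O(\varepsilon)$. For $i\ge4$, the first equation then gives $w_it_i\sim w_{i-1}t_{i-1}^2$, that is, $t_{i-1}\asymp t_i^2$. Therefore
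$$t_3=O\big(\varepsilon^{2^{\ell-4}}\big),\qquad|w_3|\gtrsim\varepsilon^{-3\cdot2^{\ell-4}}.$$
This proves the bound for suitable $\kappa$ and $h_0$. $\square$

**Proof of Theorems 5.1 and 5.2**

For $u<0$,
$$\psi_\eta(u)=\sum_{n\text{ odd}}(-1)^{(n-1)/2}\Big(\frac{e^{nu}}n+\eta\,ue^{2nu}\Big).\tag{7.5}$$

*Upper bounds.* Split $\{0,\dots,k-2\}$ into at most $j+1$ blocks of consecutive integers, each of length at most $h'=\lceil(k-1)/(j+1)\rceil$. For each $s$ take a unit $w_s\psi_\eta(v_s(x-c_s))$, with $v_0=1$ and $v_{s+1}=2v_s-1/c_s$. Put
$$t_s=e^{-v_sc_s},\qquad a_s=w_st_s,\qquad a_s^*=\eta v_sa_st_s.$$
Choose $w_s$ so that $a_s^*=2c_s$ for $s<k-2$, and $a^*_{k-2}=1/c_{k-2}$. For large $c_s$ the unit equals
$$a_se^{v_sx}+a_s^*(x-c_s)e^{2v_sx}+O(1/c_s).$$

At the start of each block take $c_s=Y$. Elsewhere choose $c_s\ge1$ so that $a_s=2c_{s-1}^2$. This is possible for large $Y$, and it gives $c_s\asymp\log c_{s-1}$.

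Add the term $-a_0e^{(1-1/a_0)x}$, which together with $a_0e^x$ gives $xe^x+O(1/a_0)$. At the start of every other block add $(2c_{s-1}^2-a_s)e^{v_sx}$. By (5.1), the total is $f_k+O(\max_s1/c_s)$.

Each added term $de^{\omega x}$ has $|d|\le e^{O(Y)}$. It is supplied, up to $O(e^{-Y})$, by one unit $de^{CY}\psi_\eta(\omega x-CY)$ with $C$ large. We have used at most $k+j$ units, with parameters at most $e^{O(Y)}$. Taking $Y=\exp_{h'-1}(C'/\varepsilon)$ with $C'$ large proves both upper bounds and $\nu(f_k,\psi_\eta)\le k$.

*Equations at the frequencies $2^s$.* Let networks with $m$ units satisfy $\|F-f_k\|\le\varepsilon\to0$. Say that a positive tail unit has *class* $s$ if $\lambda_i=2^s/n_i$ with $n_i$ odd. A unit has at most one class. Let $r_s$ now denote the number of units of class $s$.

No multiple of four occurs among the exponents in (7.5). So a unit of class $s$ contributes to exactly two powers of two, namely $2^s$ and $2^{s+1}$. For such a unit put
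$$\omega_i=n_iv_i\to2^s,\quad t_i=e^{-\omega_ic_i},\quad a_i=(-1)^{(n_i-1)/2}w_it_i/n_i,\quad a_i^*=\eta\omega_ia_it_i,$$
where the centre $c_i$ tends to $+\infty$. Lemma 7.3 gives
$$\sum_{\text{class }s}a_ie^{\omega_ix}+\sum_{\text{class }s-1}a_i^*(x-c_i)e^{2\omega_ix}=p_s(x)e^{2^sx}+O(\varepsilon).\tag{7.6}$$
Here $p_0=x$, $p_s=x^2$ for $1\le s\le k-2$, and $p_{k-1}=-1$. The left side has at most $r_s+2r_{s-1}$ frequencies. By compactness,
$$r_s+2r_{s-1}\ge1+\deg p_s\qquad(0\le s\le k-1).\tag{7.7}$$

*Counting units.* Define
$$\rho_0=r_{-1}+r_0-1,\qquad\rho_s=r_s\quad(0<s<k-2),\qquad\rho_{k-2}=r_{k-2}+r_{k-1}.$$
By (7.7), all $\rho_s\ge0$ and $\rho_{k-2}\ge1$. Moreover, $\rho_s=0$ implies $r_s=0$ and hence $\rho_{s+1}\ge3$.

Let $T$ be the number of indices with $\rho_s\ge2$. Pairing each zero with its successor gives
$$m-1\ge\sum_s\rho_s\ge k-1+T.$$
Hence $m\ge k$, which proves $\nu(f_k,\psi_\eta)=k$.

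If $m=k+j$, then $T\le j$ and there are at most $j$ zeros. So at least $k-2-2j$ indices in $\{1,\dots,k-2\}$ have $\rho_s=1$, and they form at most $j+1$ runs. One run has length $\ell\ge k/(j+1)-2$, hence $\ell\ge h-2$. If $\ell\ge2$, then $r_s=1$ throughout this run; at $s=k-2$ this follows from (7.7).

*Two consecutive single units.* When $r_s=1$, we index the unit of class $s$ by $s$. Suppose $r_{s-1}=r_s=1$ and $1\le s\le k-2$. Put
$$\gamma=\omega_s-2\omega_{s-1},\qquad\delta=2^s-2\omega_{s-1},$$
both of which tend to zero. Equation (7.6) becomes
$$a_se^{\gamma x}+a^*_{s-1}(x-c_{s-1})=x^2e^{\delta x}+O(\varepsilon).$$
The derivatives of orders $0,\dots,4$ at zero give, each up to $O(\varepsilon)$,
$$a_s=a^*_{s-1}c_{s-1},\quad a_s\gamma=-a^*_{s-1},\quad a_s\gamma^2=2,\quad a_s\gamma^3=6\delta,\quad a_s\gamma^4=12\delta^2.$$
The last three imply $\gamma=3\delta+O(\varepsilon)$ and $\gamma^2=O(\varepsilon)$. The first three imply $c_{s-1}\sim-1/\gamma$. Therefore
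$$a_s\sim2c_{s-1}^2,\quad a^*_{s-1}\sim2c_{s-1},\quad c_{s-1}\gtrsim\varepsilon^{-1/2},\quad\omega_s=2^s+O(\varepsilon+1/c_{s-1}).\tag{7.8}$$

Whenever $|a_s^*|\gtrsim1/c_s$, the definitions give
$$|w_s|\ge e^{c_s}\quad(s\ge0),\qquad|a_s|\ge e^{1.9c_s}\quad(s\ge1).\tag{7.9}$$
Let $\Theta(y)=e^{y/2}$. By induction, its iterates satisfy $\Theta^n(y)\ge4\exp_n(y/4)$ for large $y$.

*Lower bound in Theorem 5.2.* Let the run be $s_0,\dots,s_0+\ell-1$, where $\ell\ge h-2\ge2$. By (7.8) and (7.9),
$$c_{s_0+\ell-2}\gtrsim\varepsilon^{-1/2},\qquad c_{s-1}\ge\Theta(c_s)\quad(s_0<s\le s_0+\ell-2),\qquad|w_{s_0}|\ge\Theta(c_{s_0}).$$
Hence $|w_{s_0}|\ge\exp_{\ell-1}(\varepsilon^{-1/3})$, as required.

*Lower bound in Theorem 5.1.* For $m=k$ all $\rho_s$ equal $1$. With (7.7), this gives
$$r_1=\dots=r_{k-2}=1,\qquad r_{k-1}=0,\qquad(r_{-1},r_0)\in\{(1,1),(0,2)\}.$$
For $s=k-1$, equation (7.6) reads
$$a^*_{k-2}(x-c_{k-2})=-e^{\delta x}+O(\varepsilon),\qquad\delta=2^{k-1}-2\omega_{k-2}.$$
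Thus $a^*_{k-2}\sim1/c_{k-2}$, $a^*_{k-2}=-\delta+O(\varepsilon)$ and $\delta^2=O(\varepsilon)$. In particular, $c_{k-2}\gtrsim\varepsilon^{-1/2}$.

By (7.8) and (7.9), $c_{s-1}\ge\Theta(c_s)$ for $2\le s\le k-2$. So $1/c_{k-3}=O(\varepsilon)$, and the last estimate in (7.8) gives $\delta=O(\varepsilon)$. This improves our bound to $c_{k-2}\gtrsim1/\varepsilon$.

It remains to find $c\gtrsim|a_1|^{1/2}$ and an output weight of size at least $e^c$. Indeed, (7.9) then gives $c\ge\Theta(c_1)$, so this weight is at least $\Theta^{k-1}(c_{k-2})\ge\exp_{k-1}(C_1/\varepsilon)$.

If $r_0=1$, take $c=c_0$ and use (7.8) and (7.9). Otherwise let the two units of class $0$ have data $(a,\omega,t)$ and $(\bar a,\bar\omega,\bar t)$, with $t\ge\bar t$. Equation (7.6) for $s=0$ gives
$$a+\bar a=O(1),\qquad a(\omega-\bar\omega)=O(1).$$
Their contribution to (7.6) for $s=1$ is $a\Phi(\omega,t)+\bar a\Phi(\bar\omega,\bar t)$, where
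$$\Phi(\omega,t)=\eta t(\omega x+\log t)e^{2\omega x}.$$
Both $\Phi$ and $\partial\Phi/\partial\omega$ are bounded, so the contribution is $a\big(\Phi(\omega,t)-\Phi(\omega,\bar t)\big)+O(1)$. Since $|a_1|\to\infty$, we must have $t>\bar t$. The contribution is then $a^*(x-c)e^{2\omega x}+O(1)$, with
$$a^*=\eta\omega a(t-\bar t),\qquad-\omega c=\frac{t\log t-\bar t\log\bar t}{t-\bar t}\in[\log t,\ \log t+1].$$
In particular, $c\to+\infty$ and $t\le e^{-\omega c}$.

With $\gamma=\omega_1-2\omega$, we now have $a_1e^{\gamma x}+a^*(x-c)=O(1)$. By compactness this also bounds the derivatives at zero. They give
$$a^*c\sim a_1,\qquad a_1\gamma^2=O(1),\qquad a^*=-a_1\gamma+O(1)=O(|a_1|^{1/2}).$$
Hence $c\gtrsim|a_1|^{1/2}$. The output weight of the first of the two units has size at least
$$|a|/t\gtrsim|a^*|/t^2\ge e^{2\omega c}/c,$$
which eventually exceeds $e^c$. $\square$
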